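# Attainability of the discrepancy principle by non-negative estimators in Poisson inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the discrepancy principle of Mika and Szkutnik can be met by a non-negative function. For Hilbert–Schmidt operators with a non-negative kernel and a finite noise level, a limit law for the smallest attainable discrepancy yields a dichotomy. The principle is attainable, with probability tending to one, either for every value of its constant or for none, and a unique continuation property decides which. Consider periodic deconvolution with a positive kernel whose Fourier coefficients are of order $e^{-\omega(|k|)}$, with $\omega$ non-decreasing. Then the first alternative holds for all intensities if and only if $\int_1^\infty\omega(t)t^{-2}\,dt=\infty$. If $\omega(t)\asymp t^p$ with $p\ge1$, the Richardson–Lucy iteration and a penalized maximum likelihood estimator, both tuned by the unmodified principle, are consistent in probability, in $L^1$ and $L^2$ respectively. They adaptively attain the optimal logarithmic rate, the first for bounded log-intensities in a Sobolev ball, the second for intensities in a Sobolev ball with mass bounded below. If $p<1$ and the intensity vanishes on an open set, both rules fail to return an estimator with probability bounded away from zero.

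**MSC2020 subject classifications:** Primary 62G05; secondary 65J20, 45Q05, 26E10.

**Keywords and phrases:** Poisson inverse problems, discrepancy principle, non-negativity, Richardson–Lucy algorithm, quasi-analyticity.

## 1. Introduction

Suppose that we observe the points $Y_1,\dots,Y_{N_n}$ of a Poisson process $\Pi_{ng}$ with intensity $ng$ on a measure space $(\mathcal Y,\mu_Y)$, where $n$ is known and

$$g(y)=(\mathcal Kf)(y)=\int K(x,y)f(x)\,d\mu_X(x). \tag{1}$$

The task is to recover $f$ as $n\to\infty$. Throughout, $K\ge0$, and $\mathcal K$ is an injective Hilbert–Schmidt operator between the separable spaces $L^2(\mathcal X,\mu_X)$ and $L^2(\mathcal Y,\mu_Y)$. The function $f\in L^2$ is non-negative and not zero, and $g$ is integrable. Norms without a subscript are $L^2$ norms.

Mika and Szkutnik [17], building on [4, 10], choose the amount of regularization by matching the squared residual of the normal equation to $\tau$ times an estimate of the noise level. They prove that spectral filter estimators of qualification larger than 2 are then consistent in probability, for every fixed $\tau>0$.

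Their rule can be written down for any family of estimators. The estimators most often used for Poisson data, namely penalized maximum likelihood and the Richardson–Lucy (EM) iteration [20, 15], differ from filters in one important respect: they are non-negative. With a fixed $\tau$, the true $f$ violates the discrepancy bound with a probability that does not tend to zero, so the estimator must fit a part of the noise. A linear filter can always do so. It is not clear that a non-negative function can, if $f$ vanishes somewhere.

In discretized problems, it is known that non-negativity can obstruct discrepancy rules. Benvenuto and Piana [2] show that such rules need not be well defined when the data lie outside the image of the non-negative cone, and numerical examples are given in [16]. Conditions under which the discretized Kullback–Leibler principle works are studied in [3, 21]. Without discretization, penalized likelihood estimators have been tuned with the Lepski method [24]. For the Richardson–Lucy iteration, weak convergence under a discrepancy-type rule with deterministic errors is proved in [19], and strong convergence of a smoothed variant in [8]; see also the survey [6]. We do not know of an earlier proof of norm consistency, or of rates, for the plain iteration with a data-driven stop and undiscretized Poisson data.

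In this article, we determine when the principle of [17] can be met by a non-negative function. The answer depends on whether a non-negative function in the range of $\mathcal K^*\mathcal K$ can vanish on the support of $f$ (Theorem 1). For convolutions, this leads to a quasi-analyticity threshold, with the more severely ill-posed problems on the favourable side (Theorem 2). When the principle is attainable, non-negativity costs nothing in the rates of [17] (Theorem 3). Our main result, Theorem 4, shows that for a class of analytic convolution kernels, including the periodic Gaussian blur, the principle tunes both likelihood methods consistently and adaptively.

## 2. The smallest discrepancy of a non-negative function

Write $\mathcal A:=\mathcal K^*\mathcal K$, $q:=\mathcal Af$ and $w(y):=\|K(\cdot,y)\|^2$. The statistics used in [17] are

$$\hat q_n:=n^{-1}\sum_{j=1}^{N_n}K(\cdot,Y_j),\qquad \hat\delta_n^2:=n^{-2}\sum_{j=1}^{N_n}w(Y_j).$$

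From a given family of estimators, the discrepancy principle (DP) selects the most strongly regularized $h$ for which

$$\|\mathcal Ah-\hat q_n\|^2<\tau\hat\delta_n^2. \tag{2}$$

As in [17], we require a finite noise level.

**Assumption 1:** $\gamma^2:=\int wg\,d\mu_Y<\infty$.

Since $g^2\le w\|f\|^2$, we have $\gamma>0$. It is shown in [17, Sec. 7.2] that

$$n\hat\delta_n^2\xrightarrow{P}\gamma^2,\qquad W_n:=\sqrt n(\hat q_n-q)\xrightarrow{d}W, \tag{3}$$

where $W$ is a centred Gaussian element of $L^2(\mathcal X,\mu_X)$. By Campbell's theorem, $\operatorname{Var}\langle W,\phi\rangle=\int(\mathcal K\phi)^2g\,d\mu_Y$.

With $0/0:=0$, define

$$T_n:=\inf_{h\ge0}\|\mathcal Ah-\hat q_n\|^2/\hat\delta_n^2 .$$

If $T_n>\tau$, no non-negative estimator satisfies (2), or the corresponding equality.

DEFINITION 1. *The DP with constant $\tau$ is called attainable at $f$, if $\mathrm P(T_n<\tau)\to1$.*

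Attainability is governed by the closed convex cone

$$\mathcal N_f:=\{\phi\in L^2(\mathcal X,\mu_X):\ \mathcal A\phi\ge0\ \text{ and }\ f\cdot\mathcal A\phi=0\ \text{ a.e.}\}$$

and by the number

$$v_f:=\sup\Big\{\int(\mathcal K\phi)^2g\,d\mu_Y:\ \phi\in\mathcal N_f,\ \|\phi\|\le1\Big\}.$$

Let $\Phi$ denote the standard normal distribution function.

THEOREM 1. *Under Assumption 1,*

$$T_n\xrightarrow{d}T:=\gamma^{-2}\|\operatorname{Proj}_{\mathcal N_f}W\|^2 .$$

*If $v_f=0$, the DP is attainable at $f$ for every $\tau>0$. If $v_f>0$, it is attainable for no $\tau>0$, and*

$$\liminf_{n\to\infty}\mathrm P(T_n>\tau)\ge1-\Phi\big(\gamma\sqrt{\tau/v_f}\big)>0. \tag{4}$$

The limit law follows from the tangent cone argument of Chernoff [5], whose infinite-dimensional form can be found in [9]. If $g>0$ a.e., the condition $v_f=0$ is a unique continuation property: a non-negative function in the range of $\mathcal A$ that vanishes on $\{f>0\}$ must vanish everywhere.

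## 3. Attainability for specific operators

### 3.1. The Spektor–Lord–Willis problem

Consider the stereological operator used in the simulations of [17, Sec. 5]. With squared radii as variables, it becomes $(\mathcal Kf)(y)=\int_y^1f(x)\,dx$ on $[0,1]$. For $\psi=\mathcal A\phi$ we then have $\mathcal K\phi=\psi'$. Let $x^*$ be the right endpoint of the support of $f$, so that $g>0$ exactly on $[0,x^*)$.

If the support is $[0,x^*]$ and $\phi\in\mathcal N_f$, then $\psi$ and $\psi'$ vanish on that interval, and $v_f=0$. Otherwise, take a non-zero smooth $\psi\ge0$ supported in a subinterval of $(0,x^*)$ on which $f=0$. Then $\phi=-\psi''$ belongs to $\mathcal N_f$ and shows that $v_f>0$.

Hence, the DP is attainable if and only if the support of the radii distribution is an interval starting at zero. All four test functions in [17] have this property. A population with a positive minimal radius does not.

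### 3.2. Periodic deconvolution

Let $\mathcal X=\mathcal Y=\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with the uniform probability measure. Let $\mathcal Kh=\kappa*h$, where $\kappa\in L^2$ is an a.e. positive probability density. A subscript $k\in\mathbb Z^d$ denotes a Fourier coefficient, and the singular values are $\sigma_k:=|\kappa_k|>0$. Assumption 1 holds, because $w\equiv\|\kappa\|^2$.

THEOREM 2. *In this setting, let $\omega:[0,\infty)\to[0,\infty)$ be non-decreasing, and set $I(\omega):=\int_1^\infty\omega(t)t^{-2}\,dt$.*

1. *If $\sigma_k\le Ce^{-\omega(|k|)}$ and $I(\omega)=\infty$, then $v_f=0$ for every $f$.*
2. *If $\sigma_k\ge ce^{-\omega(|k|)}$ with $c>0$ and $I(\omega)<\infty$, then $v_f>0$ if and only if $f$ vanishes a.e. on a non-empty open set.*

*In particular, if $\sigma_k\asymp e^{-\omega(|k|)}$, the DP is attainable at every $f$ if and only if $I(\omega)=\infty$.*

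Polynomially decaying singular values fall under the second statement. The threshold separates, for example, $\omega(t)\sim t/\log t$ from $\omega(t)\sim t/\log^2t$.

## 4. Consistency and rates of convergence of non-negative estimators

### 4.1. General operators

Consider the closed convex set

$$\mathcal D_n(\tau):=\{h\ge0:\ \|\mathcal Ah-\hat q_n\|^2\le\tau\hat\delta_n^2\}.$$

The distance to an empty set is taken to be infinite.

THEOREM 3. *Under Assumption 1, for every $\tau>0$,*

$$\operatorname{dist}\big(f,\mathcal D_n(\tau+T_n)\big)=\mathcal O_P(n^{-1/2}).$$

*If $v_f=0$, the same holds for $\mathcal D_n(\tau)$.*

Metric projections are non-expansive. Projecting any estimator onto these sets therefore increases its error by at most $\mathcal O_P(n^{-1/2})$. Apply this to the filter estimators of [17, Theorem 3], under the assumptions of that theorem. If $v_f=0$, we obtain non-negative estimators that obey the discrepancy bound and retain the squared error $\mathcal O_P(n^{-\nu/(\nu+2)})$ under a source condition of order $\nu$. If $v_f>0$, the same is achieved with $\tau+T_n$ in place of $\tau$.

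### 4.2. Richardson–Lucy iteration and penalized likelihood

Attainability does not imply that a given algorithm ever satisfies (2), or that it does so before it overfits. We now prove both for the two likelihood methods, in the setting of Section 3.2.

**Assumption 2:** The density $\kappa$ is continuous and strictly positive and, with positive constants $p,a_1,a_2,c_1,c_2$,

$$c_1e^{-a_1|k|^p}\le\sigma_k\le c_2e^{-a_2|k|^p},\qquad k\in\mathbb Z^d.$$

Examples are the wrapped isotropic stable densities, $\kappa_k=e^{-a|k|^p}$ with $0<p\le2$. They include the Cauchy ($p=1$) and the Gaussian ($p=2$) blur.

Set $P_n:=\Pi_{ng}/n$ and $M_n:=N_n/n$. For a finite signed measure $\eta$, write $(\mathcal K^*\eta)(x):=\int\kappa(y-x)\,d\eta(y)$, so that $\hat q_n=\mathcal K^*P_n$. The scaled negative log-likelihood is

$$\ell(h):=\int\mathcal Kh-\int\log(\mathcal Kh)\,dP_n .$$

For $N_n\ge1$, the Richardson–Lucy iterates and their DP stopping index are

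$$h_0:\equiv M_n,\qquad h_{j+1}:=h_j\,\mathcal K^*\Big(\frac{P_n}{\mathcal Kh_j}\Big),\qquad J_n:=\inf\{j:\ h_j\text{ satisfies (2)}\}.$$

The penalized likelihood estimator and its DP parameter are

$$\hat f_\alpha:=\arg\min_{h\ge0}\Big\{\ell(h)+\frac\alpha2\|h\|^2\Big\},\qquad \alpha_n:=\sup\{\alpha>0:\ \hat f_\alpha\text{ satisfies (2)}\}.$$

The minimizer exists and is unique by strong convexity. We use the Sobolev norms $\|u\|_{H^s}^2:=\sum_k(1+|k|)^{2s}|u_k|^2$.

THEOREM 4. *Let Assumption 2 hold with $p\ge1$, and fix $\tau>0$. For every $f$ there exists $\zeta>0$ such that, with probability tending to one,*

$$J_n\le n^{1-\zeta}\qquad\text{and}\qquad n^{\zeta-1}\le\alpha_n<\infty .$$

*Moreover, $\|h_{J_n}-f\|_1\to0$ and $\|\hat f_{\alpha_n}-f\|\to0$ in probability.*

*For all $s>0$ and $R>1$, there is a constant $C$ such that the following bounds hold with probability tending to one, uniformly over the indicated classes:*

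1. $\|h_{J_n}-f\|_1^2\le C(\log n)^{-2s/p}$, *if* $\|\log f\|_\infty+\|\log f\|_{H^s}\le R$;
2. $\|\hat f_{\alpha_n}-f\|^2\le C(\log n)^{-2s/p}$, *if* $\|f\|_{H^s}\le R$ *and* $\int f\ge1/R$.

No estimator has a better rate over either class. Indeed, take an integer $m\asymp(\log n)^{1/p}$ such that $\sigma_{(m,0,\dots,0)}\le1/n$. For small $c$, the functions $1$ and $1+cm^{-s}\cos(mx_1)$ belong to both classes, and their $L^1$ and $L^2$ distances are of order $m^{-s}$. The total variation distance between the two Poisson laws is at most $cm^{-s}$, which tends to zero.

Theorems 1, 2 and 4 together give a sharp threshold.

COROLLARY 1. *Let Assumption 2 hold and fix $\tau>0$. Each of the two procedures is defined with probability tending to one and consistent for every $f$, in the sense of Theorem 4, if and only if $p\ge1$. If $p<1$ and $f$ vanishes on a non-empty open set, then, with probability bounded below as in (4), the iteration never stops and no $\hat f_\alpha$ satisfies (2).*

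The idea behind Theorem 4 is as follows. Both methods make the gradient of $\ell$ very small on a set where the estimator is positive. Analyticity carries a part of this smallness over to the whole torus. The resulting polynomial gain is enough for (2) to hold before the noise takes over.

Related effects are known for unregularized estimators. Kiefer and Wolfowitz [13] show that a shape-constrained estimator can agree with the empirical distribution function up to $o_P(n^{-1/2})$. In mixture models, Tierney and Lambert [22] relate the efficiency of empirical averages to the richness of the support of the mixing distribution.

## 5. Summary and conclusions

For linear filters, consistency under the DP of [17] does not depend on the support of $f$. For non-negative estimators it does, unless the operator has a unique continuation property. Within the family of kernels in Assumption 2, the two standard likelihood methods work with this principle for all intensities exactly when $p\ge1$.

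The failure probability in Theorem 1 does not vanish asymptotically, but it may be numerically small. Since $T_n=\mathcal O_P(1)$, any sequence $\tau_n\to\infty$ restores attainability. Theorem 3 gives an alternative that preserves the rates.

All convergence results here are in probability. The rate for the Richardson–Lucy iteration requires $f$ to be bounded away from zero, although consistency does not. Theorem 4 leaves open the behaviour of the two methods for kernels that are quasi-analytic but not analytic, and for $p<1$ when $f$ has full support.

## 6. Proofs

### 6.1. Proof of Theorem 1

The set $\mathcal C:=\{\mathcal A(h-f):h\ge0\}$ is convex and contains zero. Hence, the sets $\sqrt n\,\mathcal C$ increase with $n$, and the closure $\mathcal T$ of their union is a convex cone. The functions $\rho_n(x):=\operatorname{dist}(x,\sqrt n\,\mathcal C)$ are 1-Lipschitz and decrease to $\rho(x):=\operatorname{dist}(x,\mathcal T)$. In particular, $\rho_n(x_n)\to\rho(x)$ whenever $x_n\to x$. Since

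$$T_n=\rho_n(W_n)^2/(n\hat\delta_n^2),$$

formula (3) and the extended continuous mapping theorem give $T_n\xrightarrow{d}\rho(W)^2/\gamma^2$.

A function $\phi$ belongs to the polar cone of $\mathcal T$ if and only if $\langle\mathcal A\phi,h-f\rangle\le0$ for all $h\ge0$. Taking $h=0$ and $h=2f$, we see that this is equivalent to $\langle\mathcal A\phi,f\rangle=0$ and $\mathcal A\phi\le0$. The polar cone is thus $-\mathcal N_f$. By Moreau's decomposition, $\rho(W)=\|\operatorname{Proj}_{-\mathcal N_f}W\|$, and the limit law follows from the symmetry of $W$.

Finally,

$$\|\operatorname{Proj}_{\mathcal N_f}W\|=\sup\{\langle W,\phi\rangle:\ \phi\in\mathcal N_f,\ \|\phi\|\le1\},$$

and the supremum may be taken over a countable dense subset. If $v_f=0$, it is a.s. zero. If $v_f>0$, use $\mathrm P(T>\tau)\ge\mathrm P(\langle W,\phi\rangle>\gamma\sqrt\tau)$ along a sequence of admissible $\phi$ whose variances tend to $v_f$. The portmanteau theorem then gives (4). $\square$

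### 6.2. Proof of Theorem 2

We use the following theorem of Beurling (see [14, Sec. VII.B]). If $u\in L^2(\mathbb T)$ vanishes on a set of positive measure and

$$\sum_{m\ge1}m^{-2}\log\sum_{|j|\ge m}|u_j|^2=-\infty,$$

then $u=0$.

For the first statement, let $\phi\in\mathcal N_f$ and $\psi=\mathcal A\phi$. The function $\psi$ is continuous, and

$$\sum_{|k|\ge m}|\psi_k|=\sum_{|k|\ge m}\sigma_k^2|\phi_k|\le Ce^{-\omega(m)}\|\kappa\|\,\|\phi\|.$$

The same tail bound holds for the restriction of $\psi$ to any coordinate circle. By Beurling's theorem, each such restriction is either identically zero or non-zero a.e.

The zero set of $\psi$ has positive measure. By Fubini's theorem, it therefore contains $\mathbb T\times E$ for some $E\subset\mathbb T^{d-1}$ of positive measure. Induction on the dimension, with the first coordinate fixed, gives $\psi=0$. Hence $\mathcal N_f=\{0\}$.

For the second statement, suppose first that $f$ has full support. Continuity of $\mathcal A\phi$ then gives $\mathcal N_f=\{0\}$.

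If $f$ vanishes on an open cube, we use the classical construction by infinite convolutions (cf. [11]). Set $\bar\omega(t):=2\omega(\sqrt d\,t)+d\log(1+t)$. Let $\chi$ be the law of a sum of independent random variables, of which $\lceil\bar\omega(2^{j+1})\rceil$ are uniform on $[-e2^{-j},e2^{-j}]$, for each $j\ge j_0$.

As $I(\omega)<\infty$, the series $\sum_j2^{-j}\lceil\bar\omega(2^{j+1})\rceil$ converges, so the support of $\chi$ is arbitrarily short for large $j_0$. If $2^j\le|m|<2^{j+1}$, the characteristic function at $m$ of each variable in the $j$th group is at most $1/e$ in modulus. Thus $|\chi_m|\le e^{-\bar\omega(|m|)}$ for $|m|\ge2^{j_0}$.

Let $\psi$ be a translate of $\chi^{\otimes d}$ supported in the cube. For large $|k|$,

$$|\psi_k|\le e^{-\bar\omega(|k|_\infty)}\le C\sigma_k^2(1+|k|_\infty)^{-d}.$$

Consequently, $\psi$ has a density $\mathcal A\phi$ with $0\ne\phi\in L^2$, and $\phi\in\mathcal N_f$. Since $g>0$ and $\mathcal K\phi\ne0$, we obtain $v_f>0$. $\square$

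### 6.3. Proof of Theorem 3

In the notation of Section 6.1, the 1-Lipschitz functions

$$\tilde\rho_R(x):=\inf\{\|x-\mathcal Au\|:\ \|u\|\le R,\ u\ge-Rf\}$$

decrease to $\rho$ as $R\to\infty$. By Dini's theorem, the convergence is uniform on compact sets.

Fix $\epsilon>0$. By (3), there is a compact set $Q$ with $\mathrm P(W_n\in Q)\ge1-\epsilon$ for all $n$. Choose $R$ such that $\tilde\rho_R^2<\rho^2+\tau\gamma^2/2$ on $Q$. If $W_n\in Q$ and $\sqrt n\ge R$, there is then a $u$ with $\|u\|\le R$ such that $h:=f+u/\sqrt n$ is non-negative and

$$n\|\mathcal Ah-\hat q_n\|^2=\|W_n-\mathcal Au\|^2\le\rho_n(W_n)^2+\frac{\tau\gamma^2}2=nT_n\hat\delta_n^2+\frac{\tau\gamma^2}2 .$$

The first assertion follows from $n\hat\delta_n^2\xrightarrow{P}\gamma^2$. If $v_f=0$, we also have $T_n\xrightarrow{P}0$, which gives the second. $\square$

### 6.4. Auxiliary results for Theorem 4

Fix $R_0$ such that $M:=\int f\ge1/R_0$ and $\|f\|\le R_0$. One value of $R_0$ serves for each of the classes in Theorem 4. Below, $c$ and $C$ denote positive constants that depend only on $\kappa$, $d$, $\tau$ and $R_0$, and $C_r$ may also depend on an integer $r$.

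Set $Z:=P_n-g$ and $\varepsilon_n:=n^{-1/2}(\log n)^{d+1}$, and define

$$\Omega_n:=\Big\{\sum_k(1+|k|)^{-2d}|Z_k|^2\le n^{-1}\log n\Big\}.$$

Since $\mathbb E|Z_k|^2=M/n$, Markov's inequality gives $\mathrm P(\Omega_n)\ge1-C/\log n$. All further statements are made on $\Omega_n$, for $n$ larger than a constant of the type just described. In particular,

$$M/2\le M_n\le2M,\qquad \|\hat q_n-q\|\le C\varepsilon_n,\qquad \hat\delta_n^2=\|\kappa\|^2M_n/n\asymp1/n. \tag{5}$$

Let $\mathcal H$ be the set of non-negative $h\in L^2$ with $M/(4\|\kappa\|_\infty)\le\int h\le2M$. For non-zero $h\ge0$, put

$$\eta_h:=\frac{P_n}{\mathcal Kh}-1,\qquad S_h:=\mathcal K^*\eta_h,\qquad t(h):=\|\mathcal Kh-g\|+\varepsilon_n .$$

The function $-S_h$ is the gradient of $\ell$ at $h$. We write $D(u\|v):=\int(u\log(u/v)-u+v)$ for the Kullback–Leibler divergence.

LEMMA 1. *There is a constant $C_0$ such that, for $h,h',h''\in\mathcal H$,*

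1. $c\,t(h)^2\le\ell(h)-\ell(f)+C_0\varepsilon_n^2\le Ct(h)^2$,
2. $|\langle S_h,h'-h''\rangle|\le Ct(h)\,\big(t(h')+t(h'')\big)$,
3. $|(\eta_h)_k|\le C(1+|k|)^d\,t(h)$ *for all $k$, and hence* $\|S_h\|_{C^r}\le C_r\,t(h)$ *for all $r$.*

*Proof.* As $p\ge1$, the kernel $\kappa$ extends holomorphically to a strip around $\mathbb T^d$ on which it is bounded and $\operatorname{Re}\kappa\ge c$. The same is then true of $\mathcal Kh$, uniformly in $h\in\mathcal H$. Therefore, each of the functions

$$\log(g/\mathcal Kh),\qquad \mathcal K(h'-h'')/\mathcal Kh,\qquad 1/\mathcal Kh$$

has Fourier coefficients bounded by $Ce^{-c|k|}$.

For any $\varphi$ with this property, apply the Cauchy–Schwarz inequality and split the sum at $|k|=C\log n$. This gives

$$\Big|\int\varphi\,dZ\Big|\le\sqrt{\frac{\log n}{n}}\Big(\sum_k(1+|k|)^{2d}|\varphi_k|^2\Big)^{1/2}\le C\varepsilon_n(\|\varphi\|+\varepsilon_n). \tag{6}$$

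The first statement follows from (6), because

$$\ell(h)-\ell(f)=D(g\|\mathcal Kh)+\int\log(g/\mathcal Kh)\,dZ$$

and $D(g\|\mathcal Kh)\asymp\|\mathcal Kh-g\|^2$. For the second, take $\varphi=\mathcal K(h'-h'')/\mathcal Kh$ in (6) and note that

$$\langle S_h,h'-h''\rangle=\langle\varphi,g-\mathcal Kh\rangle+\int\varphi\,dZ .$$

For the third, write $\eta_h=(g-\mathcal Kh)/\mathcal Kh+Z/\mathcal Kh$. The coefficients of the first term are at most $Ct(h)$ in modulus. Those of the second are convolutions of an exponentially decaying sequence with $(Z_k)$, and $|Z_k|\le(1+|k|)^d\varepsilon_n$. $\square$

The next lemma uses the propagation of smallness from measurable sets ([23]; see also [1]), in the following form. For every strip around $\mathbb T^d$ and every $a>0$, there exist $C$ and $\theta_0\in(0,1)$ such that

$$\|u\|_\infty\le C\big(\sup_E|u|\big)^{\theta_0} \tag{7}$$

for all sets $E\subset\mathbb T^d$ of measure at least $a$ and all real $u$ with a holomorphic extension bounded by 1 on that strip.

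LEMMA 2. *For every $a>0$ there exist $\theta>0$ and $C$, depending additionally on $a$, with the following property. If $h\in\mathcal H$, $t(h)\le t\le1$, and $|S_h|\le t^2$ on a set of measure at least $a$, then*

$$\|\mathcal Ah-\hat q_n\|\le Ct^{1+\theta}.$$

*Proof.* By Lemma 1(3), $S_h/t$ is bounded by a constant on a fixed strip. Inequality (7) gives $\|S_h\|_\infty\le Ct^{1+\theta_0}$, and hence

$$|(\eta_h)_k|\le Ct^{1+\theta_0}/\sigma_k .$$

Take the weighted geometric mean of this bound, with weight $\beta:=2^{-p}a_2/a_1<1$, and the bound in Lemma 1(3). We obtain

$$|(\eta_h)_k|\le Ct^{1+\beta\theta_0}(1+|k|)^de^{\beta a_1|k|^p}.$$

Now $\hat q_n-\mathcal Ah=\mathcal K^*(\mathcal Kh\cdot\eta_h)$ and $|(\mathcal Kh)_k|\le2M\sigma_k$, so that

$$\|\mathcal Ah-\hat q_n\|\le2M\sum_{k,l}\sigma_l\,\sigma_{l-k}\,|(\eta_h)_k| .$$

Since $\beta a_1|k|^p\le\frac{a_2}2(|l|^p+|l-k|^p)$, the double series is at most $Ct^{1+\beta\theta_0}$. $\square$

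The last lemma contains two classical inequalities for the EM iteration (cf. [7, 18]), which we prove for completeness. Set $f^+:=f(1+S_f)$. Note that $h_{j+1}=h_j(1+S_{h_j})$, and that $f^+$ and all $h_j$ have integral $M_n$ and so belong to $\mathcal H$.

LEMMA 3. *For all $j\ge0$,*

1. $D(h_{j+1}\|h_j)\le\ell(h_j)-\ell(h_{j+1})$,
2. $\ell(h_j)-\ell(f)\le D(f^+\|h_j)-D(f^+\|h_{j+1})$.

*Proof.* The ratio $\mathcal Kh_{j+1}(y)/\mathcal Kh_j(y)$ is the mean of $h_{j+1}/h_j$ under the density $x\mapsto\kappa(y-x)h_j(x)/\mathcal Kh_j(y)$. Jensen's inequality for the logarithm, integrated with respect to $P_n$, gives the first statement.

Similarly, $(1+S_{h_j}(x))/(1+S_f(x))$ is the mean of $g/\mathcal Kh_j$ under the probability measure proportional to $\kappa(y-x)\,dP_n(y)/g(y)$. Jensen's inequality, integrated against $f^+$, yields

$$\int f^+\log\frac{h_{j+1}}{h_j}\ge\int f^+\log(1+S_f)+\int\log\frac g{\mathcal Kh_j}\,dP_n .$$

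The first term on the right equals $D(f^+\|f)+M_n-M$. It is therefore at least $M_n-M=\int(\mathcal Kh_j-g)$, which gives the second statement. $\square$

### 6.5. Proof of Theorem 4

Let $m:=\lfloor n^{1-\zeta}/2\rfloor$, with $\zeta\in(0,1)$ to be chosen in Step 3. Steps 1 and 2 use only that $m$ is large and $m\varepsilon_n^2\le1$, so their constants do not depend on $\zeta$.

**Step 1: an iterate with a small gradient.** By Lemma 1(3), $\|S_f\|_\infty\le C\varepsilon_n$. Hence $t(f^+)\le C\varepsilon_n$ and $D(f^+\|h_0)\le C$. For $0\le j\le2m$, define

$$t_j:=t(h_j),\qquad E_j:=D(f^+\|h_j)+C_0(2m-j)\varepsilon_n^2 .$$

Lemmas 1(1) and 3(2) give

$$c\,t_j^2\le E_j-E_{j+1},\qquad 0\le E_j\le E_0\le C. \tag{8}$$

By Lemma 3(1), $\ell(h_j)$ is non-increasing. Lemma 1(1) and (8) then imply

$$t_l\le Ct_j\quad(j\le l\le2m),\qquad t_l^2\le C/l\quad(1\le l\le2m). \tag{9}$$

Further,

$$\sum_{j=m}^{2m-1}D(h_{j+1}\|h_j)\le\ell(h_m)-\ell(h_{2m})\le Ct_m^2\le C/m .$$

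For some $j\in[m,2m)$ we thus have $D(h_{j+1}\|h_j)\le C/m^2$. By Pinsker's inequality,

$$\int h_j|S_{h_j}|=\|h_{j+1}-h_j\|_1\le C/m. \tag{10}$$

The set $G:=\{f\ge M/2\}$ has measure at least $M^2/(4\|f\|^2)$, and $f^+\ge M/4$ on $G$. The non-negative integrand $u\log(u/v)-u+v$ tends to infinity as $v\to0$, uniformly in $u\ge M/4$. Since $D(f^+\|h_j)\le C$, it follows that $h_j\ge c$ on at least half of $G$. By (10) and Markov's inequality, $|S_{h_j}|\le C/m$ on at least a quarter of $G$.

**Step 2: a penalized estimator with a small gradient.** The optimality condition for $h=\hat f_\alpha$ is $\alpha h=\max(S_h,0)$. It implies

$$\alpha\|h\|^2=\langle S_h,h\rangle=M_n-\int h,\qquad \frac{M_n}{\|\kappa\|_\infty\int h}-1\le\int S_h\le\alpha\int h. \tag{11}$$

Take $\alpha=1/m$. By (11), $M_n/(2\|\kappa\|_\infty)\le\int h\le M_n$, so $h\in\mathcal H$. Comparing the penalized likelihoods of $h$ and $f$, and using Lemma 1(1), we get $t(h)^2\le C/m$ and $\|h\|\le C$.

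The set $\{h>0\}$ has measure at least $(\int h)^2/\|h\|^2\ge c$. On at least half of it, $h\le C$, and hence $|S_h|=h/m\le C/m$.

**Step 3: the DP is met in time.** Lemma 2 applies, with $t=Cm^{-1/2}$, to both functions found above. Their squared discrepancies are therefore at most $Cm^{-(1+\theta)}$, with $\theta>0$ independent of $\zeta$. Choose $\zeta$ such that $(1-\zeta)(1+\theta)>1$. By (5), both functions then satisfy (2). Thus

$$J_n<2m\le n^{1-\zeta},\qquad \alpha_n\ge1/m\ge n^{\zeta-1}.$$

By (11), $\hat f_\alpha\to0$ as $\alpha\to\infty$, whereas $\|\hat q_n\|\ge M_n$. Hence $\alpha_n<\infty$. Adding the variational inequalities for two values of $\alpha$ gives

$$\alpha\|\hat f_\alpha-\hat f_{\alpha'}\|\le|\alpha-\alpha'|\,\|\hat f_{\alpha'}\|,$$

so $\hat f_\alpha$ is continuous in $\alpha$. Consequently, $\hat f_{\alpha_n}$ satisfies (2) with a weak inequality. By (5), both $h=h_{J_n}$ and $h=\hat f_{\alpha_n}$ satisfy

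$$\|\mathcal A(h-f)\|\le C\varepsilon_n. \tag{12}$$

For the remaining steps, set $\Lambda:=(\log n/(50a_1))^{1/p}$. Then $\sigma_k\ge n^{-1/40}$ whenever $|k|\le\Lambda$.

**Step 4: error of the penalized estimator.** Let $h=\hat f_{\alpha_n}$. The zeroth Fourier coefficient in (12) shows that $h\in\mathcal H$. Lemma 1(1) and the minimizing property give

$$\|h\|^2-\|f\|^2\le2C_0\varepsilon_n^2/\alpha_n\le Cm\varepsilon_n^2 .$$

Insert this into $\|h-f\|^2=\|h\|^2-\|f\|^2+2\langle f,f-h\rangle$ and split the inner product at $|k|=\Lambda$. By (12), the low frequencies contribute at most $Cn^{1/20}\varepsilon_n$. The high frequencies contribute at most $2\sum_{|k|>\Lambda}|f_k|^2+\frac12\|h-f\|^2$. Therefore,

$$\|\hat f_{\alpha_n}-f\|^2\le4\sum_{|k|>\Lambda}|f_k|^2+Cn^{1/20}\varepsilon_n+Cm\varepsilon_n^2 .$$

The last two terms decay polynomially in $n$. This proves consistency of $\hat f_{\alpha_n}$ and the second rate.

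**Step 5: a recursion for the Richardson–Lucy error.** Fix $r\ge1$ and a real trigonometric polynomial $\varphi$ with frequencies $|k|\le\Lambda$. Consider any $l\le2m$ with $t_l\le n^{-1/20}$, and put $u:=h_l-f^+$. Since $\|\mathcal Ku\|\le Ct_l$, we have

$$u_0=0,\qquad \sum_{|k|\le\Lambda}|u_k|^2\le Cn^{-1/20},\qquad |u_k|\le C\ \text{ for all }k. \tag{13}$$

Direct computation gives

$$D(f^+\|h_l)+D(h_l\|e^\varphi)=D(f^+\|e^\varphi)-\langle\varphi,u\rangle+\langle\log h_l,u\rangle. \tag{14}$$

As $\|S_f\|_\infty\le C\varepsilon_n$, the first term on the right is at most $D(f\|e^\varphi)+C(1+\|\varphi\|_\infty)\varepsilon_n$. By (13), the second is at most $C\|\varphi\|n^{-1/40}$.

For the third term, write

$$\log h_l=\log M_n+\sum_{j<l}S_{h_j}+b,\qquad b:=\sum_{j<l}\big(\log(1+S_{h_j})-S_{h_j}\big).$$

We have $1+S_{h_j}=\mathcal K^*(P_n/\mathcal Kh_j)\ge c$. By Lemma 1(3), the $j$th summand of $b$ is thus of order $t_j^2$ in every $C^{r'}$ norm. By (8), $b$ is bounded in every such norm, and (13) gives $|\langle b,u\rangle|\le C_r\Lambda^{-r}$. Also, $|\langle S_{h_j},u\rangle|\le Ct_jt_l$ by Lemma 1(2).

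Absorbing the polynomially small terms, including $m\varepsilon_n^2$, into $\Lambda^{-r}$, we obtain from (14)

$$E_l\le B+Ct_l\sum_{j<l}t_j,\qquad B:=D(f\|e^\varphi)+C_r(1+\|\varphi\|_\infty)\Lambda^{-r}. \tag{15}$$

The last sum is controlled through the monotonicity and square summability of the residuals, as in convergence proofs for Landweber-type methods (cf. [12]). For $i\le l$, use the Cauchy–Schwarz inequality on the terms with $j<i$, and (9) on the others. Together with (8), this gives

$$t_l\sum_{j<l}t_j\le C\sqrt i\,t_l+C(E_i-E_l).$$

Substituting in (15) and rearranging, we find a constant $\lambda<1$, independent of $r$ and $\varphi$, such that

$$E_l\le\lambda E_i+B+C\sqrt i\,t_l. \tag{16}$$

**Step 6: error at the stopping index.** Write $J=J_n$. By (12), $|(h_J-f)_k|\le C\min(1,\varepsilon_n/\sigma_k^2)$, and hence

$$\|\mathcal K(h_J-f)\|^2\le C\varepsilon_n^{1/2}\sum_k\sigma_k .$$

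In particular, $t_J\le n^{-1/9}$. If $J\le n^{1/9}$, then (15) with $l=J$ gives

$$E_J\le B+C\sqrt J\,t_J\le B+Cn^{-1/18}.$$

If $J>n^{1/9}$, let $V$ be the smallest integer with $\lambda^V\le\Lambda^{-r}$, and set $l_v:=\lfloor J\Lambda^{-2rv}\rfloor$ for $0\le v\le V$. Since $V=\mathcal O(\log\log n)$, all these indices are at least $n^{1/9-o(1)}$. By (9),

$$t_{l_v}\le n^{-1/20},\qquad \sqrt{l_{v+1}}\;t_{l_v}\le C\Lambda^{-r}.$$

Apply (16) with $(i,l)=(l_{v+1},l_v)$ for $v=0,\dots,V-1$. This gives

$$E_J\le\lambda^VE_0+\frac{B+C\Lambda^{-r}}{1-\lambda}.$$

In both cases, Pinsker's inequality and $\|f^+-f\|_1\le C\varepsilon_n$ yield

$$\|h_{J_n}-f\|_1^2\le C\,D(f\|e^\varphi)+C_r(1+\|\varphi\|_\infty)\Lambda^{-r}. \tag{17}$$

For every non-negative $f\in L^2$, the infimum of $D(f\|e^\varphi)$ over trigonometric polynomials is zero: truncate $\log f$ from above and below and take Fejér means. Any fixed polynomial is admissible in (17) for large $n$, which proves consistency.

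Finally, suppose that $\|\log f\|_\infty+\|\log f\|_{H^s}\le R$. Let $\varphi$ be the tensor-product de la Vallée Poussin mean of $\log f$ of order $\lfloor\Lambda/(2\sqrt d)\rfloor$. Then $\|\varphi\|_\infty\le3^dR$ and, with constants that may now depend on $s$ and $R$,

$$D(f\|e^\varphi)\le C\|\varphi-\log f\|^2\le C\Lambda^{-2s}.$$

Taking $r\ge2s$ in (17) gives the first rate and completes the proof. $\square$

## References

[1] APRAIZ, J., ESCAURIAZA, L., WANG, G. and ZHANG, C. (2014). Observability inequalities and measurable sets. *Journal of the European Mathematical Society* **16** 2433–2475.

[2] BENVENUTO, F. and PIANA, M. (2012). Regularization of constrained maximum likelihood iterative algorithms by means of statistical stopping rule. arXiv:1212.3258.

[3] BERTERO, M., BOCCACCI, P., TALENTI, G., ZANELLA, R. and ZANNI, L. (2010). A discrepancy principle for Poisson data. *Inverse Problems* **26** 105004.

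[4] BLANCHARD, G. and MATHÉ, P. (2012). Discrepancy principle for statistical inverse problems with application to conjugate gradient iteration. *Inverse Problems* **28** 115011.

[5] CHERNOFF, H. (1954). On the distribution of the likelihood ratio. *The Annals of Mathematical Statistics* **25** 573–578.

[6] CLASON, C., KALTENBACHER, B. and RESMERITA, E. (2018). Regularization of ill-posed problems with non-negative solutions. arXiv:1805.01722.

[7] CSISZÁR, I. and TUSNÁDY, G. (1984). Information geometry and alternating minimization procedures. *Statistics & Decisions*, Supplement **1** 205–237.

[8] EGGERMONT, P. P. B. and LARICCIA, V. N. (1995). Maximum smoothed likelihood density estimation for inverse problems. *The Annals of Statistics* **23** 199–220.

[9] FANG, Z. and SANTOS, A. (2019). Inference on directionally differentiable functions. *The Review of Economic Studies* **86** 377–412.

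[10] HARRACH, B., JAHN, T. and POTTHAST, R. (2020). Beyond the Bakushinskii veto: Regularising linear inverse problems without knowing the noise distribution. *Numerische Mathematik* **145** 581–603.

[11] INGHAM, A. E. (1934). A note on Fourier transforms. *Journal of the London Mathematical Society* **9** 29–32.

[12] JIN, Q. and WANG, W. (2013). Landweber iteration of Kaczmarz type with general non-smooth convex penalty functionals. *Inverse Problems* **29** 085011.

[13] KIEFER, J. and WOLFOWITZ, J. (1976). Asymptotically minimax estimation of concave and convex distribution functions. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete* **34** 73–85.

[14] KOOSIS, P. (1988). *The Logarithmic Integral I*. Cambridge University Press, Cambridge.

[15] LUCY, L. B. (1974). An iterative technique for the rectification of observed distributions. *The Astronomical Journal* **79** 745–754.

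[16] MASSA, P. and BENVENUTO, F. (2020). Predictive risk estimation for the Expectation Maximization algorithm with Poisson data. arXiv:2011.05965.

[17] MIKA, G. and SZKUTNIK, Z. (2021). Towards adaptivity via a new discrepancy principle for Poisson inverse problems. *Electronic Journal of Statistics* **15** 2029–2059.

[18] MÜLTHEI, H. N. and SCHORR, B. (1989). On properties of the iterative maximum likelihood reconstruction method. *Mathematical Methods in the Applied Sciences* **11** 331–342.

[19] RESMERITA, E., ENGL, H. W. and IUSEM, A. N. (2007). The expectation-maximization algorithm for ill-posed integral equations: a convergence analysis. *Inverse Problems* **23** 2575–2588.

[20] RICHARDSON, W. H. (1972). Bayesian-based iterative method of image restoration. *Journal of the Optical Society of America* **62** 55–59.

[21] SIXOU, B., HOHWEILLER, T. and DUCROS, N. (2018). Morozov principle for Kullback-Leibler residual term and Poisson noise. *Inverse Problems and Imaging* **12** 607–634.

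[22] TIERNEY, L. and LAMBERT, D. (1984). Asymptotic efficiency of estimators of functionals of mixed distributions. *The Annals of Statistics* **12** 1380–1387.

[23] VESSELLA, S. (1999). A continuous dependence result in the analytic continuation problem. *Forum Mathematicum* **11** 695–703.

[24] WERNER, F. and HOHAGE, T. (2012). Convergence rates in expectation for Tikhonov-type regularization of inverse problems with Poisson data. *Inverse Problems* **28** 104004.
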